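# Short Proofs for Kernel Measures of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two main theorems of Gretton, Herbrich, Smola, Bousquet and Schölkopf (2005a). The first says that for universal kernels, the constrained covariance vanishes exactly at independence. We obtain it from one application of bounded convergence, without quoting a characterisation of independence by test functions or an embedding theorem for measures. The second says that the kernel mutual information approximately bounds a Parzen window estimate of the Gaussian mutual information from above. We obtain it by changing one diagonal entry of a determinant at a time, and we make the approximation error explicit. The same step shows that the kernel generalised variance dominates the kernel mutual information, and extends the Parzen window bound to any number of variables.

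**Keywords:** independence, constrained covariance, universal kernel, mutual information, Parzen window estimate, Hadamard ratio

## 1. Introduction

Dependence between random variables can be detected through the correlation between functions of those variables, an idea studied by Rényi (1959). Bach and Jordan (2002) took the functions from reproducing kernel Hilbert spaces (RKHSs), and proposed the kernel canonical correlation (KCC) and kernel generalised variance (KGV) as dependence measures. Gretton et al. (2005a) developed counterparts based on covariance: the constrained covariance (COCO) and the kernel mutual information (KMI). Their paper has two main results. Their Theorem 6 states that COCO characterises independence for universal kernels, and their Theorem 16 states that the KMI bounds a Parzen window estimate of the Gaussian mutual information (GMI). We prove both, using none of their intermediate results.

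The first theorem has several proofs. The original one approximates continuous functions by RKHS functions, and then quotes the characterisation of independence by bounded continuous functions (Jacod and Protter, 2000). Alternatively, one can show that the product kernel is universal and embed the joint distribution in its RKHS (see Szabó and Sriperumbudur, 2018, and references therein). The shortest later proof we know is that of Gretton (2015), adapted from Lyons (2013, Lemma 3.8), which applies the injectivity of the embedding of signed measures once in each variable. Each of these arguments is a reduction to another theorem, in which the passage from functions to events takes place. Our proof makes that passage directly.

For the second theorem we know only the original proof and that of Gretton (2003), which Gretton et al. (2005a) describe as considerably longer. The original compares two matrices one singular value at a time. We observe that the Parzen estimate, the KMI and the KGV are all values of one function of a matrix, and that only the diagonal changes in each comparison. It is therefore enough to understand the effect of a single diagonal entry. Table 1 lists the ingredients.

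| Result of Gretton et al. (2005a) | Earlier proofs | Present proof |
|---|---|---|
| Theorem 6 (COCO) | Reduction to a test function criterion or an embedding theorem | One bounded limit, then uniqueness of measures |
| Theorem 16 (KMI and GMI) | Inequalities for all singular values of a product, then Riemann sums | Monotonicity of $1-c/d$ in $d$, then Riemann sums |
| Theorem 18 (KGV and KMI) | A separate argument ordering matrix products | The same monotonicity |
| Bound for more than two variables | Posed as a problem in their Section 6.2 | The same monotonicity |

Table 1: Ingredients of the earlier and present proofs.

Section 2 treats COCO, with Theorem 2 as its main result. Section 3 treats the mutual information: the tool is Lemma 4, the main result is Theorem 7, and Theorems 8–10 are complements whose proofs are in Appendix A. Appendix B discusses the original derivation.

## 2. Constrained Covariance and Independence

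We recall the definitions in Section 2.1, prove the theorem in Section 2.2, and compare with earlier arguments in Section 2.3.

### 2.1 Covariance over Unit Balls

Let $\mathcal X,\mathcal Y$ be compact metric spaces with their Borel $\sigma$-algebras, both metrics being written $d$. Let $(\mathsf x,\mathsf y)$ have law $\mathbf P_{\mathsf x,\mathsf y}$ on $\mathcal X\times\mathcal Y$, with marginals $\mathbf P_{\mathsf x}$ and $\mathbf P_{\mathsf y}$. A continuous kernel on $\mathcal X$ is *universal* if its RKHS is dense in $C(\mathcal X)$ in the supremum norm (Steinwart, 2001).

**Definition 1 (Constrained covariance)** *For RKHSs $\mathcal F$ on $\mathcal X$ and $\mathcal G$ on $\mathcal Y$, with unit balls $F$ and $G$,*
$$\mathrm{COCO}(\mathbf P_{\mathsf x,\mathsf y};F,G):=\sup_{f\in F,\,g\in G}\operatorname{cov}(f(\mathsf x),g(\mathsf y)).$$

We use two facts from measure theory. If uniformly bounded random variables converge pointwise, their expectations converge to that of the limit. If two probability measures agree on a family of sets closed under finite intersections, they agree on the $\sigma$-algebra it generates (Billingsley, 1995, Theorems 16.5 and 3.3).

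### 2.2 Independence from a Single Limit

**Theorem 2 (COCO characterises independence; Gretton et al., 2005a, Theorem 6)** *If $\mathcal F$ and $\mathcal G$ have universal kernels, then $\mathrm{COCO}(\mathbf P_{\mathsf x,\mathsf y};F,G)=0$ if and only if $\mathsf x$ and $\mathsf y$ are independent.*

**Proof** Under independence every covariance is zero. Conversely, suppose COCO is zero. By scaling and change of sign, $\operatorname{cov}(f(\mathsf x),g(\mathsf y))=0$ for all $f\in\mathcal F$ and $g\in\mathcal G$.

Given non-empty closed sets $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$, choose $f_n\in\mathcal F$ and $g_n\in\mathcal G$ uniformly within $1/n$ of $e^{-n\,d(\cdot,A)}$ and $e^{-n\,d(\cdot,B)}$. These functions are bounded by 2 and converge pointwise to the indicators of $A$ and $B$, so
$$\mathbf P_{\mathsf x,\mathsf y}(A\times B)-\mathbf P_{\mathsf x}(A)\mathbf P_{\mathsf y}(B)=\lim_{n\to\infty}\operatorname{cov}(f_n(\mathsf x),g_n(\mathsf y))=0 .$$
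Closed rectangles are stable under intersection and generate the product $\sigma$-algebra. Hence $\mathbf P_{\mathsf x,\mathsf y}=\mathbf P_{\mathsf x}\otimes\mathbf P_{\mathsf y}$. ■

The regularised KCC is a supremum of the same covariances, each divided by a finite positive number. It therefore vanishes exactly when COCO does, which gives Theorem 10 of Gretton et al. (2005a).

### 2.3 Comparison with Earlier Arguments

Approximating a closed set through its distance function is the textbook way to show that continuous functions determine a measure (Billingsley, 1999, Theorem 1.2). Limits of RKHS functions also have precedents. Bach and Jordan (2002) approximate complex exponentials for the Gaussian kernel, and Fukumizu et al. (2009, Proposition 5) approximate indicators under an assumption of density in $L^2$.

The saving here comes from choosing the textbook approximants inside the RKHS from the outset. The original proof can be shortened by noting that covariance is continuous in the supremum norm, but it still has two stages: from the RKHS to continuous functions, and from continuous functions to events. We need only one. We also need no covariance operator, tensor product, signed measure or vector-valued integral.

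Some passage from functions to events is unavoidable. Indeed, Theorem 2 implies that two probability measures $P,Q$ on $\mathcal X$ whose integrals agree on $\mathcal F$ are equal. To see this, let $\mathsf y$ be a fair coin, and draw $\mathsf x$ from $P$ or $Q$ according to the outcome. Then
$$\operatorname{cov}(f(\mathsf x),g(\mathsf y))=\tfrac14\Big(\int f\,dP-\int f\,dQ\Big)\big(g(0)-g(1)\big)=0,$$
so $\mathsf x$ and $\mathsf y$ are independent, and $P=Q$. The embedding proofs take such a one-variable uniqueness statement as their starting point. Our entire proof has the same steps as the usual proof of that statement.

The embedding approach does reach a wider class of kernels, the characteristic ones (Lyons, 2013; Szabó and Sriperumbudur, 2018). That extension is not part of the theorem considered here.

## 3. Kernel Bounds on the Mutual Information

Section 3.1 contains the one matrix inequality we need. We define the estimates in Section 3.2 and prove the main bound in Section 3.3. Sections 3.4 and 3.5 apply the same inequality to the KGV and to several variables.

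### 3.1 The Hadamard Ratio

We write $|\cdot|$ for the determinant, and $\mathbf C\succ0$ when $\mathbf C$ is symmetric and positive definite.

**Definition 3 (Log Hadamard ratio)** *For $\mathbf C\succ0$, let*
$$J(\mathbf C):=-\frac12\log\frac{|\mathbf C|}{\prod_iC_{ii}}.$$

**Lemma 4 (Raising the diagonal lowers $J$)** *Increasing diagonal entries of $\mathbf C\succ0$ cannot increase $J(\mathbf C)$. The decrease is strict if one of the increased entries shares its row with a non-zero off-diagonal entry.*

**Proof** Increase the entries one at a time, which preserves positive definiteness. Permute the coordinates so that the entry $d$ being changed comes last. Block elimination gives
$$\mathbf C=\begin{bmatrix}\mathbf A&\mathbf b\\ \mathbf b^\top&d\end{bmatrix},\qquad
\frac{|\mathbf C|}{\prod_iC_{ii}}=\frac{|\mathbf A|}{\prod_iA_{ii}}\left(1-\frac{\mathbf b^\top\mathbf A^{-1}\mathbf b}{d}\right).$$
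Since $\mathbf A\succ0$, this is non-decreasing in $d$, and strictly increasing if $\mathbf b\ne\mathbf 0$. ■

The inequality is classical, being a special case of that of Oppenheim (1930). It says that adding independent noise to the coordinates of a Gaussian vector makes them less dependent.

To connect $J$ with the usual formulae, let $\mathbf S,\mathbf T$ be positive diagonal matrices, and let $\rho_i$ be the singular values of $\mathbf M=\mathbf S^{-1/2}\mathbf B\mathbf T^{-1/2}$. Then
$$J\begin{bmatrix}\mathbf S&\mathbf B\\ \mathbf B^\top&\mathbf T\end{bmatrix}
=-\frac12\log|\mathbf I-\mathbf M^\top\mathbf M|=-\frac12\sum_i\log(1-\rho_i^2),\tag{1}$$
and the block matrix is positive definite exactly when all $\rho_i<1$. Both statements follow by rescaling to unit diagonal, which leaves $J$ unchanged, and taking the Schur complement $\mathbf I-\mathbf M^\top\mathbf M$.

### 3.2 The Parzen Estimate and the KMI

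Now let $\mathcal X,\mathcal Y\subset\mathbb R$ be compact, and fix a sample $\boldsymbol z=((x_i,y_i))_{i=1}^m$ in $\mathcal X\times\mathcal Y$. Each variable has a Parzen window, which is a bounded, even probability density. The two windows may differ, but we write $\kappa$ for both. Put
$$s_x(q):=\sum_{i=1}^m\kappa(q-x_i),\qquad K_{ij}:=\int_{\mathcal X}\kappa(q-x_i)\kappa(q-x_j)\,dq,$$
and define $s_y$ and $\mathbf L$ in the same way on $\mathcal Y$. With the centring projection $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$, let $\widetilde{\mathbf K}=\mathbf{HKH}$ and $\widetilde{\mathbf L}=\mathbf{HLH}$. These are positive semidefinite, so the eigenvalues of $\widetilde{\mathbf K}\widetilde{\mathbf L}$ can be written $\gamma_i^2$, with $\gamma_1\ge\dots\ge\gamma_m\ge0$.

Take grids $(q_p)$ in $\mathcal X$ and $(r_p)$ in $\mathcal Y$, with spacings $\Delta_x$ and $\Delta_y$, and set
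$$U_{pi}:=\sqrt{\Delta_x}\,\kappa(q_p-x_i),\qquad V_{pi}:=\sqrt{\Delta_y}\,\kappa(r_p-y_i),$$
$$\mathbf S_x:=\operatorname{diag}(s_x(q_p)),\qquad \mathbf S_y:=\operatorname{diag}(s_y(r_p)),\qquad \mathbf B:=\mathbf{UHV}^\top .$$

**Definition 5 (Parzen estimate of the GMI)** *With $\hat\rho_i$ the singular values of $\mathbf S_x^{-1/2}\mathbf B\mathbf S_y^{-1/2}$,*
$$\widehat I:=-\frac12\sum_i\log(1-\hat\rho_i^2).$$

This is Definition 13 of Gretton et al. (2005a), with the grid spacings absorbed into $\mathbf U$ and $\mathbf V$.

The entries of $\mathbf U^\top\mathbf U$ and $\mathbf V^\top\mathbf V$ are Riemann sums for those of $\mathbf K$ and $\mathbf L$. As in the original, the bound concerns the *fine grid limit*, by which we mean any sequence of grids along which
$$\mathbf U^\top\mathbf U\to\mathbf K,\qquad\mathbf V^\top\mathbf V\to\mathbf L.\tag{2}$$
The original proof also uses (2). It holds as the spacings tend to zero if, for instance, the domains are finite unions of intervals and the windows are Riemann integrable.

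Finally, we need the smallest values of $s_x$ and $s_y$ over the domains and over the sample:
$$\nu_*:=\min\Big\{\inf_{\mathcal X}s_x,\ \inf_{\mathcal Y}s_y\Big\}\ \le\ \nu_z:=\min_j\min\{s_x(x_j),s_y(y_j)\}.$$

**Definition 6 (Kernel mutual information)** *For $\nu>\gamma_1$, let*
$$\Phi(\nu):=-\frac12\log\big|\mathbf I-\nu^{-2}\widetilde{\mathbf K}\widetilde{\mathbf L}\big|
=\frac12\sum_i\int_0^{\gamma_i^2}\frac{dt}{\nu^2-t}.\tag{3}$$
*The kernel mutual information is $\mathrm{KMI}:=\Phi(\nu_z)$, defined when $\gamma_1<\nu_z$.*

### 3.3 The KMI as an Upper Bound

Gretton et al. (2005a) assume that the minima over the domains approximately equal those over the sample, so that $\nu_*\approx\nu_z$, and conclude that $\mathrm{KMI}\gtrapprox\widehat I$. They do not quantify either approximation. We measure the first by
$$\varepsilon:=\frac{\nu_z^2-\nu_*^2}{\nu_z^2-\gamma_1^2}\ge0,$$
and show that the same number controls the second.

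**Theorem 7 (The KMI bounds the GMI; Gretton et al., 2005a, Theorem 16)** *Suppose the KMI is defined and $\varepsilon<1$. Then $\widehat I$ is defined on all sufficiently fine grids, and in the fine grid limit*
$$\mathrm{KMI}\ \ge\ (1-\varepsilon)\limsup\widehat I .$$
*In particular, $\mathrm{KMI}\ge\limsup\widehat I$ when $\nu_*=\nu_z$.*

**Proof** The condition $\varepsilon<1$ means $\gamma_1<\nu_*$. The non-zero eigenvalues of $\mathbf{BB}^\top$ are those of the $m\times m$ matrix $(\mathbf{HU}^\top\mathbf{UH})(\mathbf{HV}^\top\mathbf{VH})$, which tends to $\widetilde{\mathbf K}\widetilde{\mathbf L}$ by (2). On fine grids, therefore, all singular values of $\mathbf B$ are below $\nu_*$, and the second matrix in (4) is positive definite. The first matrix is obtained from it by raising the diagonal. By Lemma 4 and (1),
$$\widehat I=J\begin{bmatrix}\mathbf S_x&\mathbf B\\ \mathbf B^\top&\mathbf S_y\end{bmatrix}
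\ \le\ J\begin{bmatrix}\nu_*\mathbf I&\mathbf B\\ \mathbf B^\top&\nu_*\mathbf I\end{bmatrix}
\ \longrightarrow\ \Phi(\nu_*).\tag{4}$$

It remains to replace $\nu_*$ by $\nu_z$. For $0\le t\le\gamma_1^2$ we have $\nu_z^2-\nu_*^2\le\varepsilon(\nu_z^2-t)$, that is, $\nu_*^2-t\ge(1-\varepsilon)(\nu_z^2-t)$. Hence (3) gives $\Phi(\nu_z)\ge(1-\varepsilon)\Phi(\nu_*)$. ■

Replacing the density estimates by their minimum, and passing to the limit (2), are ideas of Gretton et al. (2005a). The simplification is the inequality in (4). The argument is deterministic, so their assumptions on the support and positivity of the true density are not needed. Appendix B shows that the correction for $\nu_*\neq\nu_z$ cannot simply be omitted.

The GMI is itself a surrogate, related to the mutual information through a discretisation and a Taylor expansion near independence. If the aim is to bound the mutual information of the Parzen estimate, these steps can be bypassed. Assume $\nu_*>0$, and put
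$$\hat p_x:=\frac{s_x}{m},\qquad \hat p_y:=\frac{s_y}{m},\qquad \hat p_{xy}(q,r):=\frac1m\sum_i\kappa(q-x_i)\kappa(r-y_i),$$
$$I_{\mathrm P}:=\int_{\mathcal X}\int_{\mathcal Y}\Big(\hat p_{xy}\log\frac{\hat p_{xy}}{\hat p_x\hat p_y}-\hat p_{xy}+\hat p_x\hat p_y\Big)\,dr\,dq .$$
When the windows centred at the sample points have unit mass on their domains, the last two terms cancel on integration, and $I_{\mathrm P}$ is the mutual information of $\hat p_{xy}$. Otherwise it is the usual extension of the KL divergence to unnormalised densities.

**Theorem 8 (A bound without a grid)** *Suppose the KMI is defined, $\nu_*>0$, and $\hat p_{xy}\ge(1-\delta)\hat p_x\hat p_y$ on $\mathcal X\times\mathcal Y$ for some $\delta\in[0,1]$. Then*
$$I_{\mathrm P}\le(1+\delta)\,(\nu_z/\nu_*)^2\,\mathrm{KMI}.$$

See Appendix A.1 for the proof. The value $\delta=1$ is always admissible, and $\delta$ is small when $\hat p_{xy}/(\hat p_x\hat p_y)$ is uniformly close to one.

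### 3.4 The KGV as a Larger Bound

For $\theta\in[0,1]$, Gretton et al. (2005a) write the KGV as $\mathrm{KGV}(\theta)=-\frac12\sum_i\log(1-\rho_i^2)$, where $\rho_i$ are the positive solutions of
$$\begin{aligned}
\widetilde{\mathbf K}\widetilde{\mathbf L}\mathbf d&=\rho\,\big(\theta\widetilde{\mathbf K}^2+(1-\theta)\nu_z\widetilde{\mathbf K}\big)\mathbf c,\\
\widetilde{\mathbf L}\widetilde{\mathbf K}\mathbf c&=\rho\,\big(\theta\widetilde{\mathbf L}^2+(1-\theta)\nu_z\widetilde{\mathbf L}\big)\mathbf d.
\end{aligned}\tag{5}$$
Here $\mathbf c$ and $\mathbf d$ lie in the ranges of $\widetilde{\mathbf K}$ and $\widetilde{\mathbf L}$. We take the value to be $+\infty$ unless all $\rho_i<1$.

**Theorem 9 (The KGV bounds the KMI; Gretton et al., 2005a, Theorem 18)** *If $\nu_z\mathbf I-\widetilde{\mathbf K}\succ0$ and $\nu_z\mathbf I-\widetilde{\mathbf L}\succ0$, then $\mathrm{KGV}(\theta)\ge\mathrm{KMI}$ for all $\theta\in[0,1]$. Equality holds exactly when $\theta=0$ or $\widetilde{\mathbf K}\widetilde{\mathbf L}=\mathbf 0$.*

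This is Lemma 4 in the eigenbases of the Gram matrices (Appendix A.2). The second equality case, in which both sides are zero, is missing from the original statement.

### 3.5 More Than Two Variables

Consider $N$ real variables, each with its own compact domain, window and grid. Define $\mathbf U_a$, $\mathbf S_a$ and $\widetilde{\mathbf K}_a$ for the $a$th variable as in Section 3.2, and take the minima $\nu_*$ and $\nu_z$ over all the variables. Let $\mathbf S=\operatorname{diag}(\mathbf S_1,\dots,\mathbf S_N)$. Let $\mathbf E$ and $\mathbf R$ have zero diagonal blocks, and off-diagonal blocks
$$\mathbf E_{ab}=\mathbf U_a\mathbf H\mathbf U_b^\top,\qquad\mathbf R_{ab}=\widetilde{\mathbf K}_a^{1/2}\widetilde{\mathbf K}_b^{1/2}.$$
The multivariate KMI of Gretton et al. (2005a, Definition 21) and the multivariate version of Definition 5 are
$$\mathrm{KMI}_N=-\tfrac12\log|\mathbf I+\mathbf R/\nu_z|,\qquad \widehat I_N:=J(\mathbf S+\mathbf E).$$
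Their Section 6.2 asks whether the upper bound survives in this setting.

**Theorem 10 (The multivariate KMI bounds the GMI)** *Let $-\gamma$ be the smallest eigenvalue of $\mathbf R$, and suppose $\gamma<\nu_*$. In the fine grid limit,*
$$\mathrm{KMI}_N\ \ge\ \frac{\nu_*(\nu_*-\gamma)}{\nu_z(\nu_z-\gamma)}\,\limsup\widehat I_N .$$

Appendix A.3 contains the proof, and checks that $\widehat I_N$ is the Parzen estimate of the multivariate GMI.

The further link between Gaussian and discrete mutual information, raised in the same passage, fails in general. For example, give three variables in $\{-1,1\}$ the joint probabilities $(1+\eta x_1x_2x_3)/8$. They are pairwise independent, so their GMI is zero. Their KL divergence from the product of the marginals is nevertheless $\eta^2/2+O(\eta^4)$.

## 4. Conclusions and Outlook

Each main theorem of Gretton et al. (2005a) rests on one elementary observation. A universal RKHS contains bounded sequences converging to the indicators of closed sets, and this makes COCO a measure of independence. The Hadamard ratio increases with the diagonal, and this orders the Parzen estimate, the KMI and the KGV. Both observations are classical. For the first theorem, whose proofs were already short, the gain is the removal of an intermediate theorem. For the second, we also gain an explicit error factor and a multivariate bound.

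The bounds of Section 3 concern a fixed sample. It would be useful to control $\varepsilon$ in probability when the window shrinks as the sample grows.

## Appendix A. Proofs

This appendix proves Theorems 8–10. The proofs of Theorems 2 and 7 do not depend on it.

### A.1 Proof of Theorem 8

Let $\varphi(t)=(1+t)\log(1+t)-t$. For $t\ge0$ we have $\varphi(t)\le t^2/2$, since $\varphi(0)=\varphi'(0)=0$ and $\varphi''\le1$ there. For $0\le u\le\delta$,
$$\varphi(-u)=\sum_{j\ge2}\frac{u^j}{j(j-1)}\le\frac{u^2+u^3}{2}\le\frac{1+\delta}{2}\,u^2 .$$
The integrand of $I_{\mathrm P}$ is $\hat p_x\hat p_y\,\varphi(t)$, with $t=\hat p_{xy}/(\hat p_x\hat p_y)-1\ge-\delta$.

Put $a_i(q)=\kappa(q-x_i)$ and $b_i(r)=\kappa(r-y_i)$. Then $\hat p_{xy}-\hat p_x\hat p_y=\mathbf a^\top\mathbf H\mathbf b/m$ and $\hat p_x\hat p_y\ge\nu_*^2/m^2$. Since $\int\mathbf{aa}^\top=\mathbf K$ and $\int\mathbf{bb}^\top=\mathbf L$,
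$$I_{\mathrm P}\le\frac{1+\delta}{2\nu_*^2}\iint(\mathbf a^\top\mathbf H\mathbf b)^2
=\frac{1+\delta}{2\nu_*^2}\operatorname{tr}(\widetilde{\mathbf K}\widetilde{\mathbf L}).$$
Finally, (3) gives $\operatorname{tr}(\widetilde{\mathbf K}\widetilde{\mathbf L})=\sum_i\gamma_i^2\le2\nu_z^2\,\mathrm{KMI}$. ■

The first step is the familiar comparison of the KL and $\chi^2$ divergences. The squared distance between Parzen estimates was used to test independence by Rosenblatt (1975). Up to normalisation, the trace is the empirical Hilbert-Schmidt independence criterion of Gretton et al. (2005b).

### A.2 Proof of Theorem 9

The KMI is finite because $\gamma_1^2\le\|\widetilde{\mathbf K}\|\,\|\widetilde{\mathbf L}\|<\nu_z^2$. If $\widetilde{\mathbf K}\widetilde{\mathbf L}=\mathbf 0$, both quantities vanish, so assume otherwise.

Choose orthonormal eigenbases for the ranges of $\widetilde{\mathbf K}$ and $\widetilde{\mathbf L}$, with positive diagonal eigenvalue matrices $\boldsymbol\Lambda_x$ and $\boldsymbol\Lambda_y$. Let $\mathbf G\ne\mathbf 0$ represent $\widetilde{\mathbf K}^{1/2}\widetilde{\mathbf L}^{1/2}$ in these bases. Its non-zero singular values are the non-zero $\gamma_i$. Put
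$$\mathbf T_x=\theta\boldsymbol\Lambda_x+(1-\theta)\nu_z\mathbf I,\qquad\mathbf T_y=\theta\boldsymbol\Lambda_y+(1-\theta)\nu_z\mathbf I .$$
Let $\mathbf u$ and $\mathbf v$ be the coordinates of $\widetilde{\mathbf K}^{1/2}\mathbf c$ and $\widetilde{\mathbf L}^{1/2}\mathbf d$. Then (5) becomes $\mathbf{Gv}=\rho\mathbf T_x\mathbf u$ and $\mathbf G^\top\mathbf u=\rho\mathbf T_y\mathbf v$. The $\rho_i$ are thus the non-zero singular values of $\mathbf T_x^{-1/2}\mathbf G\mathbf T_y^{-1/2}$.

At $\theta=0$ this gives the KMI. For $\theta>0$, every diagonal entry of $\mathbf T_x$ and $\mathbf T_y$ is below $\nu_z$. Either the KGV is infinite, or (1) and the strict case of Lemma 4 give
$$\mathrm{KGV}(\theta)=J\begin{bmatrix}\mathbf T_x&\mathbf G\\ \mathbf G^\top&\mathbf T_y\end{bmatrix}
>J\begin{bmatrix}\nu_z\mathbf I&\mathbf G\\ \mathbf G^\top&\nu_z\mathbf I\end{bmatrix}=\mathrm{KMI}.\qquad■$$

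### A.3 Proof of Theorem 10

We first explain the definition of $\widehat I_N$. Let $\mathbf p_a$ be the vector of positive bin probabilities of the $a$th variable, let $\mathbf D_a=\operatorname{diag}(\mathbf p_a)$, and let $\mathbf P_{ab}$ hold the pairwise bin probabilities. The GMI is the KL divergence between the joint law and the product of the marginals, for Gaussian vectors having the covariances of the bin indicators.

After scaling the $a$th vector by $\mathbf D_a^{-1/2}$, its covariance is the projection $\mathbf I-\sqrt{\mathbf p_a}\sqrt{\mathbf p_a}^{\top}$, and the cross-covariances are
$$\mathbf M_{ab}=\mathbf D_a^{-1/2}(\mathbf P_{ab}-\mathbf p_a\mathbf p_b^\top)\mathbf D_b^{-1/2}.$$
Set $\mathbf M_{aa}=\mathbf 0$. Since $\mathbf M_{ab}\sqrt{\mathbf p_b}=\mathbf 0$, the degenerate directions contribute only eigenvalues 1 to $\mathbf I+\mathbf M$, so the GMI is $-\frac12\log|\mathbf I+\mathbf M|$. Substituting Parzen estimates at the grid points turns $\mathbf M$ into $\mathbf S^{-1/2}\mathbf E\mathbf S^{-1/2}$, which gives $\widehat I_N$.

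To prove the bound, take polar decompositions $\mathbf U_a\mathbf H=\mathbf W_a\mathbf Q_a$, where
$$\mathbf Q_a=(\mathbf H\mathbf U_a^\top\mathbf U_a\mathbf H)^{1/2},\qquad \mathbf W_a^\top\mathbf W_a\mathbf Q_a=\mathbf Q_a.$$
Then $\mathbf E=\mathbf W\mathbf R'\mathbf W^\top$, where $\mathbf W=\operatorname{diag}(\mathbf W_a)$, and $\mathbf R'$ has zero diagonal blocks and off-diagonal blocks $\mathbf Q_a\mathbf Q_b$. The non-zero eigenvalues of $\mathbf E$ are those of $\mathbf W^\top\mathbf W\mathbf R'=\mathbf R'$, and $\mathbf R'\to\mathbf R$ by (2). Hence $\nu_*\mathbf I+\mathbf E\succ0$ on fine grids, and Lemma 4 gives
$$\widehat I_N\le J(\nu_*\mathbf I+\mathbf E)\longrightarrow\Psi(\nu_*),\qquad\Psi(\nu):=-\tfrac12\log|\mathbf I+\mathbf R/\nu| .$$

The eigenvalues $\lambda_j$ of $\mathbf R$ sum to zero. Thus $\gamma\ge0$, and for $\nu>\gamma$,
$$2\Psi(\nu)=\sum_j\Big[\frac{\lambda_j}{\nu}-\log\Big(1+\frac{\lambda_j}{\nu}\Big)\Big]
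=\sum_j\lambda_j^2\int_0^1\frac{u\,du}{\nu(\nu+u\lambda_j)} .$$
Because $u\lambda_j\ge-\gamma$ and $\nu_*\le\nu_z$, each integrand at $\nu_z$ is at least $\nu_*(\nu_*-\gamma)/[\nu_z(\nu_z-\gamma)]$ times its value at $\nu_*$. Since $\mathrm{KMI}_N=\Psi(\nu_z)$, the theorem follows. ■

## Appendix B. Discussion of the Original Derivation

Lemma 27 of Gretton et al. (2005a) is stated for the extreme singular values of a matrix product, but their Appendix A.5 applies it to every singular value. The inequality needed there is true, and follows from the minimax characterisation of singular values. Lemma 4 makes it unnecessary.

Their Appendix A.6 uses the assertion that $\mathbf A'\succ\mathbf A\succ0$ and $\mathbf B'\succ\mathbf B\succ0$ imply $\mathbf A'\mathbf B'\succ\mathbf{AB}$. These products need not be symmetric, and the assertion fails for their quadratic forms. For example, take
$$\mathbf A=\mathbf B=\tfrac14\mathbf I,\qquad\mathbf A'=\begin{bmatrix}1&0\\0&100\end{bmatrix},\qquad\mathbf B'=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad\mathbf v=\begin{bmatrix}2\\-1\end{bmatrix}.$$
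Then $\mathbf v^\top\mathbf A'\mathbf B'\mathbf v=-94$. Our proof of Theorem 9 avoids this step.

Finally, the approximate inequality in their Theorem 16 cannot be made exact for arbitrary samples. Take $\mathcal X=\mathcal Y=[0,1]$, the sample $(0,0),(1,1)$, and the window $\kappa(u)=\frac32\max(1-|u|,0)^2$. Then
$$s_x(q)=\tfrac32\big(q^2+(1-q)^2\big),\qquad\nu_z=\tfrac32,\qquad\nu_*=\tfrac34 .$$
Here $\mathbf H$ has rank one, so only $\gamma_1$ and $\hat\rho_1$ are non-zero. With $w(q)=\kappa(q)-\kappa(q-1)=\frac32(1-2q)$,
$$\frac{\gamma_1}{\nu_z}=\frac1{2\nu_z}\int_0^1w^2\,dq=\frac14,\qquad
\hat\rho_1\to\frac12\int_0^1\frac{w^2}{s_x}\,dq=\frac32\Big(1-\frac\pi4\Big)>0.32 .$$
Thus $\lim\widehat I>\mathrm{KMI}$. This is consistent with Theorem 7, since $\varepsilon=4/5$.
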